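# The Optimal Trade-Off Between Primal and Dual Steps in Linearly Coupled, Smooth, Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

Abstract— **We study first-order methods for minimizing a smooth strongly convex function under linear equality constraints, or with a convex regularizer of $Ax$. The objective and the smooth part of the dual have known condition ratios $\kappa$ and $\bar\kappa$, and their interconnection has a known loop gain $\gamma$. We determine, up to absolute constant factors, which pairs (gradient evaluations, matrix-vector products) suffice asymptotically for each constant-factor reduction of the error, uniformly in the dimension. The pairs $(\sqrt\kappa,\sqrt\gamma)$ and $(\sqrt{\kappa\bar\kappa},\sqrt{\bar\kappa})$ are achievable, and every achievable pair dominates one of them, even for randomized methods on quadratic problems. This gives the order of the best rate attainable with $N$ primal steps per dual update, for every $N$. For separable problems, with the dual strong convexity constant taken to be the sum of the subsystems' constants, the same alternative governs the expected cost of each subsystem independently.**

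## I. INTRODUCTION

A first-order method for minimizing $f(x)$ subject to $Ax=b$ spends two resources: evaluations of $\nabla f$, and products with $A$ or $A^{\mathsf T}$. Their prices can be very different. In price-based coordination, for example, the first is local computation and the second is communication. The designer must therefore decide how many primal steps to take per dual update.

Kelly and Simpson-Porco [1], building on [2], view the primal-dual iteration as a feedback interconnection of gradient descent and dual ascent. For a method with $N$ primal steps per dual update, they state a rate which moves smoothly from their primal-dual rate at $N=1$ to the rate of dual ascent as $N\to\infty$. This raises a question about all algorithms. Given the constants of the two subsystems and the strength of their coupling, how much dual work can be saved by additional primal work?

The existing complexity theory [3]–[6] describes a problem by the condition ratio of $f$ and the singular values of $A$. In that class a single method minimizes both costs, so no trade-off appears. However, this description assigns to the dual function the worst conditioning it could have. Inner-loop methods are typically used when the dual is much better conditioned than that, as in mixed finite element problems [7]. To our knowledge, the trade-off has not been determined in this setting.

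*Contributions:* Our main result is that, up to absolute constants, the region of achievable costs is generated by two points. First, we prove a lower bound which excludes every compromise between them. It holds for arbitrary randomized methods in high dimension. Second, we attain both points without logarithmic factors. The algorithms are interconnections of passive modules, and they allow a nonsmooth regularizer and any number of primal subsystems, provided that at least one subsystem has a strongly convex dual function. Finally, we obtain the order of the optimal rate for every inner-loop length $N$. It can have a long plateau, on which additional primal steps improve no algorithm by more than a constant factor.

## II. BACKGROUND AND PROBLEM SETUP

### A. Preliminaries from Convex Analysis

Vector norms are Euclidean. We write $S(m,L)$ for the $m$-strongly convex, $L$-smooth functions, allowing $m=0$, and $f^*$ for the convex conjugate. If $f\in S(m,L)$ with $m>0$, then $f^*\in S(\frac1L,\frac1m)$. A nonnegative $L$-smooth function $F$ satisfies $\|\nabla F\|^2\le 2LF$. We use one classical convergence result.

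*Lemma 2.1 (**Accelerated Gradient Method** [8, Sec. 2.2]):* Let $F\in S(m,L)$ with $m>0$. From any $x^0$, Nesterov's method uses $N$ gradient evaluations to produce $x^N$ with
$$F(x^N)-\min F\le 2e^{-N\sqrt{m/L}}\,\big(F(x^0)-\min F\big).$$

### B. Linearly Coupled Convex Optimization

Consider $p\ge1$ primal subsystems coupled through
$$\underset{x=(x_1,\dots,x_p)}{\text{minimize}}\quad \sum_{i=1}^p f_i(x_i)+g\Big(\sum_{i=1}^pA_ix_i\Big),\tag{1}$$
where $g$ is closed, proper and convex. Equality constraints correspond to the indicator function of $\{b\}$, and the setting of [1] is this case with $p=1$. The dual problem is
$$\underset{\lambda}{\text{minimize}}\quad \sum_{i=1}^p\varphi_i(\lambda)+g^*(\lambda),\qquad \varphi_i(\lambda):=f_i^*(-A_i^{\mathsf T}\lambda).\tag{2}$$

Fix constants $0<m_i\le L_i$, $0\le\bar m_i\le\bar L_i$ and $\sigma_i>0$, with $\bar m:=\sum_i\bar m_i>0$. Our *problem class* consists of all instances of (1), in all dimensions, with
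$$f_i\in S(m_i,L_i),\qquad \varphi_i\in S(\bar m_i,\bar L_i),\qquad \|A_i\|\le\sigma_i.\tag{3}$$
The function $\varphi_i$ is always $\sigma_i^2/m_i$-smooth, and (3) implies $\|A_i\|^2\le L_i\bar L_i$. We therefore assume, without loss of generality, that
$$m_i\bar L_i\le\sigma_i^2\le L_i\bar L_i.\tag{4}$$

Problem (2) has a unique solution $\lambda_\star$, and the unique solution $x_\star$ of (1) is given by $x_{i\star}=\nabla f_i^*(-A_i^{\mathsf T}\lambda_\star)$. With $w_{i\star}:=-A_ix_{i\star}=\nabla\varphi_i(\lambda_\star)$, we have $-\sum_iw_{i\star}\in\partial g^*(\lambda_\star)$. Define
$$\kappa_i:=\frac{L_i}{m_i},\qquad \bar\kappa_i:=\max\Big\{1,\frac{\bar L_i}{\bar m}\Big\},\qquad \gamma_i:=\max\Big\{1,\frac{\sigma_i^2}{m_i\bar m}\Big\}.$$
By (4), $\bar\kappa_i\le\gamma_i\le\kappa_i\bar\kappa_i$.

When $p=1$ we omit the index. Then $\kappa$ and $\bar\kappa$ are the condition ratios of the two subsystems in [1]. The *loop gain* $\gamma$ is the product of the bounds $\sigma/m$ and $\sigma/\bar m$ on their steady-state gains.

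### C. Primal-Dual Algorithms and Their Costs

A method knows $g$, the dimensions, and the constants in (3). It accesses $f_i$ through *gradient calls*, which return $f_i$ and $\nabla f_i$ at a point. It accesses $A_i$ through *products* of $A_i$ or $A_i^{\mathsf T}$ with a vector. It may be randomized, and its memory, arithmetic and query points are unrestricted.

*Definition 2.2 (**Achievable Costs**):* The costs $(G_i,M_i)_{i=1}^p\in[1,\infty)^{2p}$ are *achievable* if there is a constant $C$ with the following property. For every integer $K\ge1$ there is a method which, on every instance in the class, makes in expectation at most $G_iK$ gradient calls and $M_iK$ products for each subsystem $i$, and returns $\hat x$ with
$$\mathbb E\|\hat x-x_\star\|\le Ce^{-K}(\|x_\star\|+\|\lambda_\star\|).\tag{5}$$

As usual for geometric rates, the prefactor is not optimized. Below, $C$ denotes constants which may depend on the class and on algorithm parameters, but not on $K$, the instance or the dimension. The symbols $O(\cdot)$ and $\asymp$ hide absolute constants only.

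### D. Analysis Methods and Known Rates

Let $p=1$ and $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$. The *generic* dual constants are $\bar m=\sigma_{\min}^2/L$ and $\bar L=\sigma_{\max}^2/m$, for which $\gamma=\bar\kappa=\kappa\,\kappa(A)^2$. With these constants, the single-loop bounds in [1], [2] give $G,M=O(\kappa\bar\kappa^2)$.

For equality constraints, Salim, Condat, Kovalev and Richtárik [3] obtain
$$G=O(\sqrt\kappa),\qquad M=O(\sqrt\kappa\,\kappa(A)),\tag{6}$$
with matching lower bounds for linear-span methods; see also [4], [5]. Li and Grigas [6] allow a nonsmooth $g$, using $O(\sqrt\kappa\,\kappa(A))$ calls of both kinds. Separate counts for the blocks of a strongly convex-concave problem are given in [9].

With the actual dual constants, one may apply an accelerated method to (2) and evaluate $\nabla\varphi$ by an inner loop. Inexact-oracle analyses such as [10] then introduce a logarithmic factor in $G$.

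## III. A DICHOTOMY FOR PRIMAL AND DUAL COSTS

### A. Main Result

*Theorem 3.1 (**Achievable Costs**):* Consider the class (3)–(4) with $\bar m=\sum_i\bar m_i>0$. For $c_0>0$, consider the following condition, with inequalities read componentwise:
$$\text{for each } i,\quad (G_i,M_i)\ge c_0\big(\sqrt{\kappa_i},\sqrt{\gamma_i}\big)\quad\text{or}\quad (G_i,M_i)\ge c_0\big(\sqrt{\kappa_i\bar\kappa_i},\sqrt{\bar\kappa_i}\big).\tag{7}$$

(i) There is an absolute constant $c_0$ for which (7) implies that the costs are achievable. The method uses $g$ only through the proximal map of $g^*$, and is deterministic when $p=1$.

(ii) If the costs are achievable, even just on the instances with quadratic $f_i$ and equality constraints, then (7) holds with $c_0=1/48$.

For $p=1$, the least gradient cost has order $\sqrt\kappa$ and the least product cost has order $\sqrt{\bar\kappa}$. When $1\ll\bar\kappa\ll\gamma$, no method attains both. In fact, any method with $M<\sqrt\gamma/48$ already pays, up to a constant, the entire gradient cost of nested accelerated dual ascent. For $p>1$, each subsystem can make its own choice between the two alternatives, and $c_0$ does not depend on $p$.

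We prove (ii) in this section and (i) in Section IV.

### B. A Chain with Two Routes

Lower bounds are commonly proved with a chain of coordinates along which each oracle call advances one step [8], [11]. Our chain consists of cells which can be crossed in two ways: by one product, or by $\ell$ gradient calls. The second route stiffens $f$ in the constrained directions, and this makes the dual well conditioned.

Fix a subsystem $i$, and omit its index from all constants except $\bar m_i$. Take parameters $h>0$ and $a,c\ge0$, and integers $\ell,n\ge1$. Every subsystem $j$ has a slack variable $s_j\in\mathbb R^n$, and subsystem $i$ also has a variable $v\in\mathbb R^{n\ell}$. Put $v_0:=1$ and $u_k:=v_{k\ell}$. Let $\omega_t=\ell^{-1/2}$ if $\ell$ divides $t$, and $\omega_t=1$ otherwise. The instance is
$$\begin{aligned}\text{minimize}\quad&\frac h2\|v\|^2+\frac c2\sum_{t=1}^{n\ell}(\omega_tv_t-\omega_{t-1}v_{t-1})^2+\sum_{j=1}^p\frac{m_j}2\|s_j\|^2\\ \text{subject to}\quad&a(u_k-u_{k-1})+\sum_{j=1}^p\sqrt{m_j\bar m_j}\,(s_j)_k=0,\qquad k=1,\dots,n.\end{aligned}\tag{8}$$
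We use three parameter choices, each with an associated decay exponent $\mu$.

| Case | Requires | $h$ | $c$ | $a$ | $\ell$ | $\mu$ |
|---|---|---|---|---|---|---|
| (a) | $\kappa\ge2$ | $m$ | $L/8$ | $0$ | $1$ | $4/\sqrt\kappa$ |
| (b) | $\bar\kappa\ge2$ | $\sigma^2/\bar L$ | $0$ | $\sigma/4$ | $1$ | $6/\sqrt{\bar\kappa}$ |
| (c) | $\kappa,\bar\kappa\ge2$ | $m$ | $L/8$ | $\sigma/4$ | $\lfloor\sqrt{L\bar L}/\sigma\rfloor$ | $6/\sqrt\gamma$ |

By (4), $\ell\ge1$ and $m\le h\le L$ in all cases.

*Lemma 3.2 (**Hard Instances**):* In each case, (8) belongs to the class (3). Its solution satisfies $u_n\ge e^{-\mu n}$, and $\|x_\star\|+\|\lambda_\star\|$ is bounded independently of $n$.

*Proof:* For $j\ne i$ we have $\varphi_j=\frac{\bar m_j}2\|\cdot\|^2$ and $\|A_j\|^2=m_j\bar m_j\le\sigma_j^2$, as required. The Hessian $H$ of the objective in $v$ satisfies $mI\preceq H\preceq(h+4c)I\preceq LI$. Let $B$ be the linear part of the map $v\mapsto(u_k-u_{k-1})_{k=1}^n$, so that $\|B\|\le2$. Then
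$$A_i=\begin{bmatrix}aB&\sqrt{m\bar m_i}\,I\end{bmatrix},\qquad \nabla^2\varphi_i=\bar m_iI+a^2BH^{-1}B^{\mathsf T}.$$
This proves membership in case (a).

In cases (b) and (c) we have $\bar m_i\le\bar m\le\bar L/2$, so $\|A_i\|^2\le\sigma^2/4+m\bar L/2\le\sigma^2$. It remains to show $a^2BH^{-1}B^{\mathsf T}\preceq\frac{\bar L}2I$, which is equivalent to
$$H\succeq\frac{\sigma^2}{8\bar L}B^{\mathsf T}B.$$
In case (b) this follows from $\|B\|\le 2$. In case (c), the $\ell$ differences $\omega_tv_t-\omega_{t-1}v_{t-1}$ in the $k$th cell sum to $(u_k-u_{k-1})/\sqrt\ell$. The Cauchy–Schwarz inequality gives $H\succeq c\ell^{-2}B^{\mathsf T}B$, and $c\ell^{-2}\ge\sigma^2/(8\bar L)$.

We next eliminate all variables except $u$. Minimizing over the slacks contributes $\frac{a^2}{2\bar m}(u_k-u_{k-1})^2$ for each $k$. Minimizing over the $\ell-1$ interior variables of cell $k$ leaves a nonnegative quadratic form which is symmetric in the two endpoints. Write it as
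$$\tfrac{c'}2(u_k-u_{k-1})^2+\tfrac{h'}2(u_k^2+u_{k-1}^2).$$
Testing endpoints $(1,1)$ with interior values $\ell^{-1/2}$ gives $0\le h'\le h/2$. Taking absolute values of all variables does not increase the cell's contribution, so comparing endpoints $(1,-1)$ and $(1,1)$ gives $c'\ge0$. If $\ell=1$, then $c'=c$.

Hence $u$ minimizes
$$\frac\tau2\sum_{k=1}^n(u_k-u_{k-1})^2+\frac12\sum_{k=1}^nh_ku_k^2,\qquad \tau:=c'+\frac{a^2}{\bar m},\quad h\le h_k\le2h.$$
In all three cases $2h/\tau\le\mu^2$. With $u_{n+1}:=u_n$, the optimality conditions are
$$u_{k-1}=(2+h_k/\tau)u_k-u_{k+1},\qquad k=1,\dots,n.$$
Since $u_0=1$, we have $u_n\neq0$. Backward induction, using $2+\mu^2-e^{-\mu}\le e^\mu$, gives $1\le u_{k-1}/u_k\le e^\mu$. Thus $u_n\ge e^{-\mu n}$.

Finally, $v=0$ with optimal slacks has objective value $\frac c{2\ell}+\frac{a^2}{2\bar m}$, which bounds $\|x_\star\|$ independently of $n$. At the solution, $m_js_j=-\sqrt{m_j\bar m_j}\,\lambda_\star$ for all $j$. Some $\bar m_j$ is positive, so $\|\lambda_\star\|$ is bounded as well. ∎

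### C. Analysis of Arbitrary Randomized Methods

*Lemma 3.3 (**Speed Along the Chain**):* Suppose that the costs are achievable on quadratic equality-constrained instances. Let $\nu=G_i$ in case (a), $\nu=M_i$ in case (b), and $\nu=M_i+G_i/\ell$ in case (c). Then $\nu\ge1/(2\mu)$.

The proof hides the chain among many copies of itself. The use of rotational invariance to reduce adaptive matrix-vector queries to Krylov-type spaces follows [12]; see also [13].

*Proof:* Assign level $t/\ell$ to the coordinate $v_t$, and level $k$ to the $k$th coordinate of each slack and of $\lambda$. The data vectors $b$ and $\nabla f_i(0)$ are supported on levels at most $1$. The matrices of (8) affect the highest level in the support of a vector as follows.

- The Hessian of $f_i$ raises it by at most $1/\ell$, and not at all if $c=0$.
- The matrices $A_i$ and $A_i^{\mathsf T}$ raise it by at most $1$, and not at all if $a=0$.
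- The matrices of the other subsystems do not raise it.

Let the *progress* $P$ of a run be the sum of these increments over its oracle calls. A method as in Definition 2.2 has $\mathbb EP\le\nu K$. Choose $n=\lfloor2\nu K\rfloor+2$.

Replace every primal and dual vector by a matrix with $J$ columns, with the Frobenius norm, and let the matrices of (8) act on each column. Put the data vectors in the first column and zeros in the others. The solution then has $x_\star$ in its first column and zeros elsewhere. Next, rotate the dual space and the $p$ primal spaces by independent, uniformly distributed orthogonal maps $U_0,\dots,U_p$. Every resulting instance is in the class.

Give the method the rotated data vectors for free. Each oracle call then amounts to a multiplication by $U_{j'}TU_j^{\mathsf T}$, where $T$ is one of the matrices listed above.

We sample the rotations only as they are needed. Let $\mathcal K_j$ be the subspace on which $U_j$ has been sampled. Initially it is the span of the data vectors in that space. Given the past, $U_j$ restricts to a uniformly random isometry from $\mathcal K_j^\perp$ onto $(U_j\mathcal K_j)^\perp$.

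For a query $\xi$, the vector $U_j^{\mathsf T}\xi$ is therefore a determined element of $\mathcal K_j$, plus a vector of determined length whose direction is uniform in $\mathcal K_j^\perp$. If this length is nonzero, generate the direction by projecting a fresh standard Gaussian matrix onto $\mathcal K_j^\perp$, and add it to $\mathcal K_j$. Then add $TU_j^{\mathsf T}\xi$ to $\mathcal K_{j'}$, and sample its image under $U_{j'}$ to answer the query. At the end, unrotate the blocks of the output in the same way as queries.

By induction, every matrix in every $\mathcal K_j$ has the following property. Its rows of level greater than $1+P$ lie in the subspace of $\mathbb R^J$ spanned by the rows of the Gaussian matrices used so far.

Let $n_0=\lceil4K\sum_j(G_j+M_j)\rceil$. By Markov's inequality, with probability at least $1/4$ the run has $P\le2\nu K$ and makes at most $n_0$ calls. Draw the Gaussian matrices in advance, one sequence for each space. Let $\mathcal R$ be the span of the rows of the first $n_0+1$ matrices of every sequence.

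The law of $\mathcal R$ is rotation invariant, and its dimension is bounded independently of $J$. The expected squared length of the projection of $e_1$ onto $\mathcal R$ therefore tends to zero as $J\to\infty$. For large $J$, we have $\operatorname{dist}(e_1,\mathcal R)\ge1/2$ with probability at least $7/8$.

All of these events hold together with probability at least $1/8$. The row of the unrotated output corresponding to $u_n$ then lies in $\mathcal R$, while the same row of the solution is $u_ne_1$. Averaging (5) over the rotations and using Lemma 3.2 gives
$$Ce^{-K}\ge\tfrac1{16}u_n\ge\tfrac1{16}e^{-\mu(2\nu K+2)}.$$
Letting $K\to\infty$ yields $2\mu\nu\ge1$. ∎

*Proof of Theorem 3.1(ii):* Cases (a) and (b) give
$$G_i\ge\sqrt\kappa/8,\qquad M_i\ge\sqrt{\bar\kappa}/12.$$
Each of these also holds when its condition ratio is below $2$, because $G_i,M_i\ge1$. If $\bar\kappa<2$, they imply the second alternative in (7). If $\kappa<2$, then $\gamma<2\bar\kappa$ and they imply the first.

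Otherwise case (c) gives $M_i+G_i/\ell\ge\sqrt\gamma/12$. Hence either $M_i\ge\sqrt\gamma/24$, or
$$G_i\ge\frac{\ell\sqrt\gamma}{24}\ge\frac{\sqrt{L\bar L}}{2\sigma}\cdot\frac{\sigma}{24\sqrt{m\bar m}}=\frac{\sqrt{\kappa\bar\kappa}}{48}.\qquad∎$$

## IV. OPTIMAL RATES VIA COMPOSITE LYAPUNOV ANALYSIS

Following the approach of [1], we analyze the subsystems separately and add their Lyapunov functions. We replace the gain bounds used there by a passivity inequality, which two quite different primal algorithms will satisfy.

### A. Interconnection of Passive Modules

A *module* for subsystem $i$ is a deterministic causal system. At its $n$th activation it receives a dual vector $\lambda^n$ and returns an estimate $w^n$ of $w_{i\star}$. For a parameter $\theta\in(0,1)$, put
$$w^0=y^0=0,\qquad y^n=(1-\theta)y^{n-1}+\theta\lambda^n.$$

*Definition 4.1 (**Passive Module**):* A module is *$(\theta,\Lambda)$-passive* if there is $V^0\le C(\|x_\star\|+\|\lambda_\star\|)^2$ such that, for every input sequence, the numbers
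$$V^n:=(1-\theta)V^{n-1}+\theta\langle\lambda^n-\lambda_\star,w^n-w_{i\star}\rangle-\tfrac1\Lambda\|w^n-w^{n-1}\|^2\tag{9}$$
satisfy $V^n\ge\frac{\bar m_i}4\|y^n-\lambda_\star\|^2$ for all $n\ge0$.

This is an exponentially weighted integral quadratic constraint of the kind used in [14]. Given modules with parameters $\theta_i$, set
$$\vartheta:=\Big(\sum_i\theta_i^{-1}\Big)^{-1},\qquad \pi_i:=\vartheta/\theta_i,\qquad \eta:=\vartheta/\bar m.$$
Let $w_i^k,y_i^k,V_i^k$ be the current values for module $i$ after $k$ iterations of the following scheme. Starting from $\lambda^0=d^0=0$, compute
$$\lambda^{k+1}=\operatorname*{argmin}_\lambda\Big\{g^*(\lambda)+\Big\langle d^k+\sum_iw_i^k,\lambda\Big\rangle+\sum_i\frac{\bar m_i}8\|\lambda-y_i^k\|^2+\frac{\|\lambda-\lambda^k\|^2}{2\eta}\Big\}.\tag{10a}$$
Then draw an index $i$ with probability $\pi_i$, activate only module $i$ with input $\lambda^{k+1}$, and set
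$$d^{k+1}=(w_i^{k+1}-w_i^k)/\pi_i.\tag{10b}$$

*Theorem 4.2 (**Interconnection**):* If each module $i$ is $(\theta_i,\Lambda_i)$-passive with $\theta_i^2\Lambda_i\le\bar m$, then the iterates of (10) satisfy
$$\mathbb E\|\lambda^k-\lambda_\star\|^2\le Ce^{-\vartheta k/9}(\|x_\star\|+\|\lambda_\star\|)^2.$$

Module $i$ is thus activated $O(1/\theta_i)$ times in expectation per constant-factor error reduction, regardless of the other modules. Step (10a) is one proximal evaluation. The extrapolation (10b) comes from stochastic primal-dual methods [15], [16], and the sampling rule is analogous to that in [17].

*Proof:* Omit $k$, write $+$ for $k+1$, and condition on the past. Let $e=\lambda-\lambda_\star$ and $W=\frac{\bar m}2\|e-\eta d\|^2$. Optimality in (10a) and monotonicity of $\partial g^*$ give
$$\Big\langle\sum_i(w_i-w_{i\star})+\sum_i\frac{\bar m_i}4(\lambda^+-y_i)+\frac{e^+-(e-\eta d)}\eta,\;e^+\Big\rangle\le0.$$
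Apply $\langle e^+-z,e^+\rangle\ge\frac12(\|e^+\|^2-\|z\|^2)$ with $z=y_i-\lambda_\star$ and with $z=e-\eta d$. Passivity then yields
$$\vartheta\Big\langle\sum_i(w_i-w_{i\star}),e^+\Big\rangle\le W-\frac{\bar m}2\|e^+\|^2-\frac{\vartheta\bar m}8\|e^+\|^2+\frac\vartheta2\sum_iV_i.\tag{11}$$
For the selected index, $w_i^+-w_i=\pi_id^+$. We also have $\pi_i\theta_i=\vartheta=\bar m\eta$ and $\pi_i^2/\Lambda_i\ge\bar m\eta^2$. Therefore (9) gives
$$\mathbb E\sum_iV_i^+\le(1-\vartheta)\sum_iV_i+\vartheta\Big\langle\sum_i(w_i-w_{i\star}),e^+\Big\rangle+\bar m\,\mathbb E\big[\langle e^+,\eta d^+\rangle-\|\eta d^+\|^2\big].$$
Inserting (11) and completing the square, we obtain
$$\mathbb E\Big[\sum_iV_i^++W^++\frac{\vartheta\bar m}8\|e^+\|^2+\frac{\bar m}2\|\eta d^+\|^2\Big]\le\Big(1-\frac\vartheta2\Big)\sum_iV_i+W.\tag{12}$$
The last two terms in the brackets sum to at least $\frac\vartheta8W^+$. Hence the composite Lyapunov function $V=\sum_iV_i+(1+\frac\vartheta8)W$ satisfies
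$$\mathbb EV^+\le(1+\vartheta/8)^{-1}V\le e^{-\vartheta/9}V.$$
Inequality (12) also gives $\frac{\vartheta\bar m}8\|e^+\|^2\le V$, and the claim follows. ∎

In the next two subsections we fix a subsystem and omit its index, except in $\bar m_i$.

### B. Analysis of an Inner-Loop Module

Let
$$\Gamma(x,\lambda):=f(x)+\lambda^{\mathsf T}Ax+\varphi(\lambda)\ge0$$
be the suboptimality of $x$ in minimizing the Lagrangian at $\lambda$. Set $x^{-1}=x^0=0$. At activation $n$, the module computes $A^{\mathsf T}y^n$ and applies $\lceil3\sqrt\kappa\rceil$ accelerated gradient steps to $\Gamma(\cdot,y^n)$, starting from $x^{n-1}$. By Lemma 2.1, the result $x^n$ satisfies
$$\Gamma(x^n,y^n)\le\tfrac19\Gamma(x^{n-1},y^n).\tag{13}$$
The module returns $w^n=-A(2x^n-x^{n-1})$.

*Lemma 4.3 (**Inner-Loop Module**):* This module is $(\theta,72\bar L)$-passive for every $\theta\in(0,1/2]$.

Only (13) is used, so any deterministic inner solver with this property may be substituted. The extrapolated output supplies the dissipation which absorbs the inner error.

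*Proof:* Write $+$ for activation $n$ and no superscript for $n-1$. Define
$$D=\Gamma(x_\star,y),\quad Q=\Gamma(x,\lambda_\star),\quad\varepsilon=\Gamma(x,y),\quad F=\Gamma(x,y^+),\quad\Delta^+=A(x^+-x).$$
For all arguments, the definition of $\Gamma$ gives
$$\langle-A(x-x'),\lambda-\lambda'\rangle=\Gamma(x,\lambda')+\Gamma(x',\lambda)-\Gamma(x,\lambda)-\Gamma(x',\lambda').$$
We apply this identity to the four products arising from
$$w^+-w_\star=-A(x^+-x_\star)-A(x^+-x),\qquad\theta(\lambda^+-\lambda_\star)=(y^+-\lambda_\star)-(1-\theta)(y-\lambda_\star).$$
Since $\Gamma(x_\star,\lambda_\star)=0$, the result is
$$\begin{aligned}\theta\langle\lambda^+-\lambda_\star,w^+-w_\star\rangle={}&D^+-(1-\theta)D+2\theta Q^+-\theta Q\\&+F-2\varepsilon^+-(1-\theta)\varepsilon+2(1-\theta)\Gamma(x^+,y).\end{aligned}\tag{14}$$

The function $\Gamma(x,\cdot)$ is nonnegative and $\bar L$-smooth, so $\|Ax+\nabla\varphi(\lambda)\|^2\le2\bar L\Gamma(x,\lambda)$. Using this at $(x,y^+)$ and $(x^+,y^+)$, together with (13), gives
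$$\|\Delta^+\|^2\le2\bar L\big(\sqrt F+\sqrt{\varepsilon^+}\big)^2\le4\bar LF,\qquad F-3\varepsilon^+\ge\tfrac23F\ge\frac{\|\Delta^+\|^2}{6\bar L}.$$
Let $E=D+2\theta Q+\varepsilon+\frac1{12\bar L}\|\Delta\|^2$. As $\theta\le1/2$, equation (14) implies
$$\theta\langle\lambda^+-\lambda_\star,w^+-w_\star\rangle\ge E^+-(1-\theta)E+\frac{6\|\Delta^+\|^2+3\|\Delta\|^2}{72\bar L}.$$
The last numerator is at least $\|2\Delta^+-\Delta\|^2=\|w^+-w\|^2$. Taking $V^0=E^0$, induction gives
$$V^n\ge E^n\ge D^n\ge\tfrac{\bar m_i}2\|y^n-\lambda_\star\|^2.$$
The required bound on $V^0$ follows from
$$\Gamma(x,\lambda)\le\tfrac1{2m}\|\nabla f(x)+A^{\mathsf T}\lambda\|^2\le\tfrac1{2m}\big(L\|x-x_\star\|+\sigma\|\lambda-\lambda_\star\|\big)^2.\qquad∎$$

### C. Analysis of a Two-Clock Module

The second module runs a single accelerated primal method without restarts, and refreshes the gradient and the multiplier at different rates. Its averaging and proximal anchors adapt the gradient sliding idea of Lan and Ouyang [18].

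Let $T_A$ and $T_f$ be the largest integer powers of two not exceeding $1/(4\sqrt\gamma)$ and $1/(4\sqrt\kappa)$, respectively. For $j\in\{A,f\}$ set
$$q_j=1-e^{-T_j},\qquad\beta_j=\frac{m(1-q_j)}{4q_j}.$$
The module has an internal time $t$ and states $\bar x,z_A,z_f$, all initially zero. Activation $n$ advances $t$ from $(n-1)T_A$ to $nT_A$, with $\lambda(t)=\lambda^n$. At all times, let $\tilde x=(1-q_f)\bar x+q_fz_f$ and
$$v(t)=\operatorname*{argmin}_v\Big\{\big\langle\nabla f(\tilde x)+A^{\mathsf T}\lambda(t),v\big\rangle+\frac m4\|v-\tilde x\|^2+\sum_{j\in\{A,f\}}\frac{\beta_j}2\|v-z_j\|^2\Big\}.\tag{15}$$
Whenever $t$ reaches a positive multiple of $T_j$, update
$$z_j^+=\frac1{q_j}\int_{t-T_j}^te^{s-t}v(s)\,ds,$$
and for $j=f$ also update $\bar x^+=(1-q_f)\bar x+q_fz_f^+$. After the updates at time $nT_A$, return $w^n=-Az_A$.

The function $v$ is piecewise constant, so the integrals are finite sums. The module uses two products per activation and one gradient call per period $T_f$.

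*Lemma 4.4 (**Two-Clock Module**):* This module is $(q_A,16\sigma^2/m)$-passive.

*Proof:* Subtract $x_\star$, $\lambda_\star$ and $w_\star$ from the primal variables, dual variables and outputs. Replace $f$ by $f(x_\star+\cdot)-f(x_\star)-\langle\nabla f(x_\star),\cdot\rangle$. Since $\nabla f(x_\star)+A^{\mathsf T}\lambda_\star=0$, the equations of the module are unchanged. Now $\frac m2\|x\|^2\le f(x)\le\frac L2\|x\|^2$, and the corresponding dual function satisfies $\varphi(y)\ge\frac{\bar m_i}2\|y\|^2$. The primal states start at $x^0=-x_\star$, and $y^0=-\lambda_\star$.

Let $\hat f$ be the linearization of $f$ at $\tilde x$, and fix any $x$. The objective in (15) has Hessian $(\frac m2+\beta_A+\beta_f)I$, and $\hat f(x)+\frac m4\|x-\tilde x\|^2\le f(x)$. Comparing its values at $v$ and $x$ gives
$$-\lambda^{\mathsf T}Av\ge\hat f(v)-f(x)-\lambda^{\mathsf T}Ax+r_A+r_f,\tag{16}$$
where
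$$r_j=\frac{\beta_j}2\big(\|v-z_j\|^2-\|x-z_j\|^2\big)+\frac m{8q_j}\|v-x\|^2.$$

Over a period of clock $j$ ending at $t$, the weight $e^{s-t}$ has total mass $q_j\le1/4$. Jensen's inequality gives
$$\int_{t-T_j}^t e^{s-t}r_j\,ds\ge\frac m8\Big(\|z_j^+-x\|^2-e^{-T_j}\|z_j-x\|^2\Big)+\frac m{16}\|z_j^+-z_j\|^2.\tag{17}$$
Over a period of clock $f$, we have $\bar x^+-\tilde x=q_f(z_f^+-z_f)$ and $Lq_f^2\le m/16$. Convexity and smoothness give
$$\begin{aligned}\int_{t-T_f}^t e^{s-t}\hat f(v)\,ds&=\hat f(\bar x^+)-e^{-T_f}\hat f(\bar x)\\&\ge f(\bar x^+)-e^{-T_f}f(\bar x)-\frac m{32}\|z_f^+-z_f\|^2.\end{aligned}\tag{18}$$

Suppose first that $t=nT_A$ is a multiple of $T_f$. Unrolling (9),
$$V^n=e^{-t}V^0-\int_0^te^{s-t}\lambda^{\mathsf T}Av\,ds-\frac m{16\sigma^2}\sum_{k=1}^ne^{kT_A-t}\|w^k-w^{k-1}\|^2.$$
Insert (16), and telescope (17) and (18) over all periods. The last term of (17) absorbs the sum above when $j=A$, and absorbs the last term of (18) when $j=f$. Moreover, $\int_0^te^{s-t}\lambda\,ds=y^n-e^{-t}y^0$. Dropping nonnegative terminal terms leaves
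$$V^n\ge-f(x)-\langle y^n,Ax\rangle+e^{-t}\big(V^0-\psi(x)\big),$$
where
$$\psi(x):=f(x^0)+\tfrac m4\|x-x^0\|^2-f(x)-\langle y^0,Ax\rangle.$$
Choose $V^0=\sup_x\psi(x)$. The quadratic bounds on $f$ show that $V^0\le C(\|x^0\|+\|y^0\|)^2$. Maximizing over $x$ now gives
$$V^n\ge\varphi(y^n)\ge\tfrac{\bar m_i}2\|y^n\|^2.\tag{19}$$

If $nT_A$ is not a multiple of $T_f$, then $T_A$ divides $T_f$. Since (19) holds for every input sequence, we may continue the first $n$ inputs by zeros until the next multiple of $T_f$. This is reached at some activation $n'$, after a time $\delta\le1/4$. We have $V^{n'}\le e^{-\delta}V^n$ by (9), and $y^{n'}=e^{-\delta}y^n$. Applying (19) at $n'$ gives
$$V^n\ge e^{-\delta}\tfrac{\bar m_i}2\|y^n\|^2\ge\tfrac{\bar m_i}4\|y^n\|^2.\qquad∎$$

### D. Proof of Theorem 3.1(i)

If subsystem $i$ satisfies the first alternative in (7), give it the two-clock module with $\theta_i=q_A$. Otherwise give it the inner-loop module with $\theta_i=(72\bar\kappa_i)^{-1/2}$. In both cases $\theta_i^2\Lambda_i\le\bar m$.

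Run (10) for $\lceil18K/\vartheta\rceil$ iterations. By Theorem 4.2, the last iterate $\hat\lambda$ satisfies
$$\mathbb E\|\hat\lambda-\lambda_\star\|\le Ce^{-K}(\|x_\star\|+\|\lambda_\star\|).$$
Module $i$ is activated at most $19K/\theta_i$ times in expectation. The expected costs are as follows.

- An inner-loop module uses $O(\sqrt{\bar\kappa_i}K)$ products and $O(\sqrt{\kappa_i\bar\kappa_i}K)$ gradient calls.
- A two-clock module has $q_A\ge T_A/2$, so its expected internal time is at most $38K$. Since $T_A>1/(8\sqrt{\gamma_i})$ and $T_f>1/(8\sqrt{\kappa_i})$, it uses $O(\sqrt{\gamma_i}K)$ products and $O(\sqrt{\kappa_i}K)$ gradient calls.

Finally, each subsystem computes $A_i^{\mathsf T}\hat\lambda$ and takes $\lceil2K\sqrt{\kappa_i}\rceil$ accelerated gradient steps from zero on $f_i+\langle A_i^{\mathsf T}\hat\lambda,\cdot\rangle$. Let $x_i'$ be the minimizer of this function, so that $\|x_i'-x_{i\star}\|\le\frac{\sigma_i}{m_i}\|\hat\lambda-\lambda_\star\|$. By Lemma 2.1, the output satisfies $\|\hat x_i-x_i'\|\le\sqrt{2\kappa_i}\,e^{-K}\|x_i'\|$. This proves (5) within the stated costs. ∎

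## V. COMPARISONS OF RATES

Throughout this section, $p=1$.

### A. Inner Loops of a Prescribed Length

A *round* consists of at most one product with $A$, at most one with $A^{\mathsf T}$, and at most $N$ gradient calls, in any order. One outer iteration of the inner-loop method in [1] is a round. Let $R(N)$ be the infimum of all $R\ge1$ for which (5) can be met over the class, for every $K$, with at most $RK$ rounds in expectation.

*Corollary 5.1 (**Optimal Inner-Loop Rate**):* For every integer $N\ge1$,
$$R(N)\asymp\min\Big\{\sqrt\gamma+\frac{\sqrt\kappa}N,\ \ \sqrt{\bar\kappa}+\frac{\sqrt{\kappa\bar\kappa}}N\Big\}.$$

In particular, $R(N)\asymp\sqrt\gamma$ on the whole interval $\sqrt{\kappa/\gamma}\le N\le\sqrt{\kappa\bar\kappa/\gamma}$. For example, take $\kappa=s^6$, $\gamma=s^4$ and $\bar\kappa=s^2$ with $s$ large.

| Inner-loop length | $1\le N\le s$ | $s\le N\le s^2$ | $s^2\le N\le s^3$ | $N\ge s^3$ |
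|---|---|---|---|---|
| Order of $R(N)$ | $s^3/N$ | $s^2$ | $s^4/N$ | $s$ |

Additional primal steps first give a proportional speed-up, and then give none. They help again once nested dual ascent becomes affordable, until the order of exact accelerated dual ascent is reached.

*Proof:* If $RK$ rounds suffice, then the costs $(NR,2R)$ are achievable, and Theorem 3.1(ii) gives the lower bound. Conversely, take either deterministic method from Theorem 3.1(i), with costs $(G,M)$. End a round after each product, and whenever the round contains $N$ gradient calls. This uses at most $(M+G/N+1)K$ rounds. ∎

### B. Bounds Based on Singular Values

A known bound $\sigma_{\min}(A)\ge\underline\sigma$ with $\underline\sigma^2\le\min\{L\bar m,\sigma^2/2\}$ does not change Theorem 3.1. To see this, replace the slack curvature $m$ in both the objective and the constraint of (8) by $\max\{m,\underline\sigma^2/\bar m\}\in[m,L]$. Then $\underline\sigma^2I\preceq AA^{\mathsf T}\preceq\sigma^2I$, while $\varphi$ and the optimal $u$ are unchanged.

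For the generic dual constants, $\gamma=\bar\kappa$, so the first alternative in (7) is at least as good in both costs. We recover (6), now with an arbitrary regularizer $g$. For $\kappa(A)\ge\sqrt2$, we also obtain its optimality among all randomized methods.

When the dual is better conditioned, the improvement over (6) is unbounded. Suppose that $A$ has extreme singular values $\epsilon$ and $1$, and that $\nabla^2f$ is everywhere within constant factors of $A^{\mathsf T}A+\epsilon^2I$. Then $\kappa\asymp\epsilon^{-2}$ and $\bar\kappa\asymp1$. The bound (6) gives costs of order $(\epsilon^{-1},\epsilon^{-2})$, whereas Theorem 3.1 gives $(\epsilon^{-1},1)$.

## VI. CONCLUSION

For the class (3), the two subsystem condition ratios and the loop gain determine the achievable dimension-independent costs of first-order methods, up to absolute constants. Each primal subsystem should either run one uninterrupted accelerated method or solve its subproblem to a fixed relative accuracy at every dual update. No intermediate design improves on these choices by more than a constant factor.

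Our methods require the constants in (3), and it would be useful to estimate them online. For several subsystems, the analysis uses only the dual strong convexity contributed by the individual $\varphi_i$. The per-subsystem costs when only their sum is strongly convex are not determined here.

## REFERENCES

[1] S. Kelly and J. W. Simpson-Porco, "An interconnected systems approach to convergence analysis of discrete-time primal-dual algorithms," in *Proc. ACC*, 2024.

[2] S. S. Du and W. Hu, "Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity," in *Proc. AISTATS*, 2019, pp. 196–205.

[3] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, "An optimal algorithm for strongly convex minimization under affine constraints," in *Proc. AISTATS*, 2022, pp. 4482–4498.

[4] D. Kovalev and E. Borodich, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," arXiv:2411.14601, 2024.

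[5] L. Chen and J. Wei, "Accelerated transformed primal dual methods for smooth convex optimization problems with affine equality constraints," arXiv:2611.17026, 2026.

[6] M. Li and P. Grigas, "Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling," arXiv:2602.23727, 2026.

[7] M. Benzi, G. H. Golub, and J. Liesen, "Numerical solution of saddle point problems," *Acta Numerica*, vol. 14, pp. 1–137, 2005.

[8] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[9] N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn, and A. Gasnikov, "Complexity of multiblock convex-concave saddle-point problems with general smooth coupling," arXiv:2610.12656, 2026.

[10] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, pp. 37–75, 2014.

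[11] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, vol. 185, pp. 1–35, 2021.

[12] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," in *Proc. IEEE FOCS*, 2023.

[13] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[14] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, pp. 57–95, 2016.

[15] A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb, "Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications," *SIAM J. Optim.*, vol. 28, no. 4, pp. 2783–2808, 2018.

[16] G. Lan and Y. Zhou, "Random gradient extrapolation for distributed and stochastic optimization," *SIAM J. Optim.*, vol. 28, no. 4, pp. 2753–2782, 2018.

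[17] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan, "Even faster accelerated coordinate descent using non-uniform sampling," in *Proc. ICML*, 2016.

[18] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," *Comput. Optim. Appl.*, vol. 82, pp. 361–394, 2022.
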